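# Inverting a Gaussian from Sketch Rows: A Sharp Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Langevin chain with sketched drift $Q^{1/2}PQ^{1/2}x$ sees its target $\mathcal N(0,Q^{-1})$ only through independent $\mathcal N(0,Q)$ vectors, one per sketch row. We determine how many rows an arbitrary algorithm needs to produce $k$ independent target samples in dimension $d$, with total variation error vanishing uniformly in $Q$. The sharp threshold is $d+(d^{1/3}+k^{1/3})^3$. Asymptotically, one sample costs $2d$ rows and $d$ samples cost $9d$, with no dependence on conditioning. The optimal sampler applies the inverse empirical Cholesky factor to a non-Gaussian matrix drawn independently of the data. Below the threshold, when $k$ is proportional to $d$, the worst-case error of every algorithm tends to one.

## 1 Introduction

When a sampler with a sketched drift is inaccurate, the fault may lie with the algorithm or with the information in the sketch. We separate these causes by asking what the best algorithm can do with the same sketches.

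Let $\pi_Q=\mathcal N(0,Q^{-1})$ on $\mathbb R^d$, and let $P$ be the Gram matrix of a Gaussian sketch with $m$ rows, normalized so that $\mathbb EP=I$. Paek [12] compares the drift $PQx$ (Model A) with the drift of Model B,

$$g_B(x)=Q^{1/2}PQ^{1/2}x=\frac1m\sum_{j=1}^m r_jr_j^\top x,\qquad r_j\overset{\rm iid}{\sim}\mathcal N(0,Q).\tag{1}$$

Model B keeps its Wasserstein bias bounded as one direction flattens, but its invariant law is never Gaussian. Its mean-square stability also forces the step size to satisfy $\eta\operatorname{tr}Q<2m$. One relaxation time $1/(\eta\lambda_{\min})$ therefore consumes more than $\operatorname{tr}Q/(2\lambda_{\min})$ rows.

By (1), Model B is one way of converting samples with covariance $Q$ into approximate samples with covariance $Q^{-1}$. How many rows does this conversion actually require? Theorem 5.3 shows that $k$ independent samples require

$$n_*(d,k)=d+\bigl(d^{1/3}+k^{1/3}\bigr)^3\tag{2}$$

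rows, up to a factor $1+o(1)$, whenever $d+k\to\infty$.

The problem reduces to deconvolving a Gaussian matrix by an inverse Wishart factor. A cubic equation determines the spectrum that a solution must have, and (2) marks where that equation begins to describe a positive measure. The main work is to pass from this spectral condition to total variation, in both directions.

**Relation to existing results.** The closest result is due to Brennan and Bresler [3, Theorem 9.6]. They show that Wishart and rescaled inverse Wishart matrices merge in total variation when $n\gg d^3$, and use this to invert a covariance in a reduction to negatively spiked sparse PCA. Their conversion is efficient and loses no samples. Ours retains $(1-o(1))n$ samples as soon as $n\gg d$, and the optimal fraction when $n/d$ converges to a constant above two.

Axelrod et al. [1] find the optimal order for producing extra samples with the *same* unknown covariance. Eldan [6] shows that estimating an entry of an inverse covariance takes order $d$ samples. Gaussian sampling from exact matrix–vector products, a different oracle, is studied in [5, 16].

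Several tools are borrowed. Reduction by the triangular group is the Hunt–Stein method, used for covariance estimation in [10] and also in [1]. Our cubic is the equation suggested by Voiculescu's $S$-transform [15]. The functional (12) is a real rectangular version of the Brézin–Gross solution of the external field problem [4]. Lemma 4.1 follows the large-deviation method of [2]. Cancelling Gaussian noise with imaginary noise is a device from measurement-error models [14].

## 2 The model and a deconvolution problem

Define the minimax error

$$\varepsilon(n,d,k)=\inf_K\sup_{Q\succ0}d_{\rm TV}\bigl(K\circ\mathcal N(0,Q)^{\otimes n},\ \pi_Q^{\otimes k}\bigr),$$

where $K$ ranges over all Markov kernels. This class includes every adaptive algorithm that evaluates (1) at most $n/m$ times. For $m=1$ the two classes are equivalent. Indeed, $g_B(x)/\sqrt{x^\top g_B(x)}$, multiplied by a random sign, has law $\mathcal N(0,Q)$ for any $x\ne0$.

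The error is nonincreasing in $n$ and nondecreasing in $k$. It is also nondecreasing in $d$, because one can append independent standard coordinates to the input and delete them from the output.

Assume $n\ge d$, and put $a=n-d$ and $N=n+k$. Let $G$ be a standard Gaussian $d\times k$ matrix. Let $T$ be a lower triangular $d\times d$ matrix with independent entries $T_{ii}\sim\chi_{n-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$. By Bartlett's decomposition, $TT^\top$ is standard Wishart with $n$ degrees of freedom. We write $\|\cdot\|$ for the operator norm.

**Proposition 2.1 (Deconvolution).** *We have*

$$\varepsilon(n,d,k)=\inf_Z d_{\rm TV}(T^{-\top}Z,G),$$

*where $Z$ ranges over random $d\times k$ matrices independent of $T$.*

*Proof.* Write $Q=\Lambda\Lambda^\top$ with $\Lambda$ in the group of lower triangular matrices with positive diagonal. The Cholesky factor of $\sum_jr_jr_j^\top$ is a sufficient statistic and has the law of $\Lambda T$. The target is the law of $\Lambda^{-\top}G$. The output $(\Lambda T)^{-\top}Z$ therefore has error $d_{\rm TV}(T^{-\top}Z,G)$ for every $Q$.

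Conversely, take a kernel with worst-case error $e$. Write its output as $(\Lambda T)^{-\top}Z$, where $Z$ is now drawn from a kernel applied to $\Lambda T$. Under any prior on $\Lambda$, we have $d_{\rm TV}(T^{-\top}Z,G)\le e$. The triangular group is solvable, hence amenable. There is thus a sequence of priors under which $d_{\rm TV}(\Lambda t,\Lambda)\to0$ for every fixed group element $t$. Along this sequence, dominated convergence shows that $(T,Z)$ is within $o(1)$ in total variation of an independent pair with the same first marginal. $\square$

Most of the analysis concerns the proportional regime

$$N\to\infty,\qquad (a,d,k)/N\to(\alpha,\beta,\gamma)\in(0,1)^3,\qquad\alpha+\beta+\gamma=1.\tag{3}$$

For $a\ge4$ and $t\ge1$, [7, Proposition 10.4] gives $\mathbb P\{\|T^{-1}\|\ge te\sqrt n/(a+1)\}\le t^{-(a+1)}$. Under (3), it follows that

$$\mathbb E\|\sqrt N\,T^{-1}\|^p=O(1)\quad\text{for every fixed }p>0.\tag{4}$$

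The next bound turns approximate deconvolution into a differential equation.

**Proposition 2.2 (Residual bound).** *Assume (3) and $k\le d$. Let $Z$ have density proportional to $\psi(x_1,\dots,x_k)$, where the $x_i$ are the eigenvalues of $Z^\top Z/N^2$. Suppose that $\psi\ge0$ is symmetric, is $C^2$ near $[0,\infty)^k$, and vanishes when some $x_i\ge\ell$. Put $v_i=-(2/N)\partial_i\log\psi$ and*

$$\mathcal E_i=1+x_iv_i^2-\frac{2x_i}N\partial_iv_i-\frac{N-k+1}Nv_i-\frac1N\sum_{j\ne i}\frac{x_iv_i-x_jv_j}{x_i-x_j}.\tag{5}$$

*Then, for large $N$ and with $C$ depending only on $\alpha$ and $\ell$,*

$$d_{\rm TV}(T^{-\top}Z,G)\le CN\,\mathbb E\max_i|\mathcal E_i|.\tag{6}$$

*Moreover, $Z^\top$ attains the same error in the problem with $d$ and $k$ exchanged and $a$ unchanged.*

*Proof.* Put $W=TT^\top$. Orthogonal invariance of $Z$ shows that $T^{-\top}Z$ has the law of $W^{-1/2}Z$. Write $\Psi(Y)$ for $\psi$ evaluated at the squared singular values of $Y/N$. Multiplying the Wishart density by $\det W^{k/2}$ raises its degrees of freedom from $n$ to $N$. The output density is therefore

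$$p(X)\propto\mathbb E\bigl[\det W^{k/2}\,\Psi(W^{1/2}X)\bigr],\qquad\text{that is,}\qquad p(X)=c\,\mathbb E\Psi(AX),\tag{7}$$

where $A$ is standard Gaussian of size $N\times d$. The last expectation is a function of the singular values of $X$ determined by $N$ and $\psi$ alone. The exchanged problem gives the same function, which proves the last assertion.

The function $\Psi$ is compactly supported on $\mathbb R^{N\times k}$. It is $C^2$, since symmetric $C^2$ functions of eigenvalues are $C^2$ functions of the matrix [11]. Define the $k\times k$ matrix $(\mathcal D\Psi)_{ij}=\sum_r\partial_{ri}\partial_{rj}\Psi$. Gaussian integration by parts in $A$ gives

$$\nabla p(X)+Xp(X)=cX\,\mathbb E\bigl[(\mathcal D\Psi+\Psi I)(AX)\bigr].\tag{8}$$

To find the eigenvalues of $\mathcal D\Psi$, take $Y$ diagonal with distinct singular values. Sign symmetry makes $\mathcal D\Psi(Y)$ diagonal. With subscripts on $\psi$ denoting derivatives, second-order eigenvalue perturbation gives

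$$N^2\partial_{ri}^2\Psi=\begin{cases}4x_i\psi_{ii}+2\psi_i,&r=i,\\[2pt] 2(x_i\psi_i-x_r\psi_r)/(x_i-x_r),&r\le k,\ r\ne i,\\[2pt] 2\psi_i,&r>k.\end{cases}$$

Summing over $r$ shows that $\mathcal D\Psi+\Psi I$ has eigenvalues $\Psi\mathcal E_i$ where $\Psi>0$. It vanishes almost everywhere on $\{\Psi=0\}$.

The Gaussian inequality $\mathbb E|f(G)-\mathbb Ef(G)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(G)\|_F$ [13], applied to the likelihood ratio, bounds the total variation error by $\int\|\nabla p+Xp\|_F\,dX$. Use (8) and undo the change of measure in (7). The integral is then at most

$$\mathbb E\Bigl[\|W^{-1/2}\|\,\|Z\|\Bigl(\sum_i\mathcal E_i^2\Bigr)^{1/2}\Bigr].$$

Independence, (4), and $\|Z\|\le N\sqrt\ell$ give (6). $\square$

## 3 A cubic equation for the spectrum

We first solve $\mathcal E_i=0$ to leading order. Write $\Delta[f](x,y)=(f(x)-f(y))/(x-y)$, extended continuously to $x=y$.

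**Lemma 3.1 (Two identities).** *Let $\sigma$ be a probability measure on $[0,\ell]$, let $b>\ell$, and put $w_x=\sqrt{b-x}$. Suppose $\int w^{-1}d\sigma=2$, and define*

$$u(x)=\frac1{w_x}\Bigl(1-\frac12\int\frac{\sigma(dy)}{w_x+w_y}\Bigr)=\frac12\int\frac{\sigma(dy)}{w_y(w_x+w_y)}.\tag{9}$$

*Then, for every polynomial $q$, with all integrals taken in $y$,*

$$\int\Delta[xu]\,d\sigma=1+xu^2,\qquad\int\Delta[q/w]\,d\sigma=\frac{2uq}w+\int\frac{\Delta[q]}{w_y}\,d\sigma.\tag{10}$$

*Proof.* We use $x-y=w_y^2-w_x^2$ throughout. Put $\Pi=(w_x+w_y)(w_x+w_z)(w_y+w_z)$ and $\Gamma=\int(w_x+w_y)^{-1}\sigma(dy)$. The two forms of (9), followed by symmetrization in $y$ and $z$, give

$$\int\Delta[u]\,d\sigma=\frac12\iint\frac{\sigma(dy)\sigma(dz)}{w_z\Pi}=u^2,$$

$$\int\Delta[w^2u]\,d\sigma=-\Gamma+\frac12\iint\frac{w_z\,\sigma(dy)\sigma(dz)}\Pi=-\Gamma+\frac{\Gamma^2}4=w^2u^2-1.$$

Since $x=b-w^2$, the first identity follows. For the second, integrate

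$$\Delta[q/w]=\frac{\Delta[q]}{w_y}+\frac{q(x)}{w_xw_y(w_x+w_y)}.\qquad\square$$

The relevant measure $\sigma$ comes from the rational function

$$R(M)=\frac{(M+\beta)(M+\gamma)(\alpha-M)}M.$$

We have $R'(M)=\alpha-\beta-\gamma-2M-\alpha\beta\gamma/M^2$. By the arithmetic–geometric mean inequality,

$$\max_{M>0}R'(M)=\alpha-\beta-\gamma-3(\alpha\beta\gamma)^{1/3}.\tag{11}$$

The usual factorization of $x^3+y^3+z^3-3xyz$ shows that (11) has the sign of $\alpha^{1/3}-\beta^{1/3}-\gamma^{1/3}$. Call the parameters *supercritical* if this sign is positive and *subcritical* if it is negative. These cases correspond to $\lim n/n_*>1$ and $\lim n/n_*<1$.

Near infinity, $R(M)=x$ has a unique solution $M_1(x)=\sum_{j\ge1}c_jx^{-j}$ tending to zero. Lagrange inversion gives

$$c_j(\alpha,\beta,\gamma)=\frac1j[M^{j-1}]\bigl((M+\beta)(M+\gamma)(\alpha-M)\bigr)^j.$$

This polynomial is homogeneous of degree $2j+1$, has degree at most $j$ in $\alpha$, and is symmetric in $\beta$ and $\gamma$.

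**Proposition 3.2 (Equilibrium spectrum).** *Suppose the parameters are supercritical and $\gamma\le\beta$. There are $0\le x_-<x_+<b_0$ and a positive measure $\rho$ on $[x_-,x_+]$ with these properties.*

1. *It has mass $\gamma$, density $O(y^{-1/2})$, and moments $\int y^jd\rho=c_j$ for $j\ge1$.*
2. *The measure $\sigma_0=\rho+(1-\gamma)\delta_0$ satisfies $\int(b_0-y)^{-1/2}d\sigma_0=2$.*
3. *With $u$ defined by (9) from $(\sigma_0,b_0)$, the function*
$$V(x)=\int\log|x-y|\,\rho(dy)+\frac{\beta-\gamma}2\log x-\frac12\int_0^xu$$
*increases on $(0,x_-)$, is constant on $[x_-,x_+]$, and strictly decreases on $(x_+,b_0)$.*

*Proof.* On $M<0$, the function $R$ is strictly concave with maximum $x_-\ge R(-\gamma)=0$. On $M>0$, it has a nondegenerate local minimum $x_+$ followed by a nondegenerate local maximum $b_0$. Counting the roots of the cubic $R(M)=x$ gives $x_-<x_+$.

For $\operatorname{Im}x>0$, the three roots are simple and nonreal. They form analytic branches, continuous up to the real axis. Label them by

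$$M_1\sim\alpha\beta\gamma/x,\qquad M_2\sim-\sqrt{-x},\qquad M_3\sim\sqrt{-x}\qquad(x\to\infty).$$

Only $M_2$ has positive imaginary part. Following the monotone pieces of $R$ gives the boundary values:

| Range | Roots |
|---|---|
| $x<x_-$ | $M_2<M_1<0<M_3$ |
| $x_-<x<x_+$ | $M_2=\overline{M_1}$, and $M_3$ is real |
| $x_+<x<b_0$ | $0<M_1<M_2<M_3$ |
| $x>b_0$ | $M_2=\overline{M_3}$, and $M_1$ is real |

At $x=0$ the roots are $(M_1,M_2,M_3)=(-\gamma,-\beta,\alpha)$. Their sum is always $\alpha-\beta-\gamma=2\alpha-1$.

Set $\rho(dy)=-\operatorname{Im}M_1(y)\,dy/(\pi y)$. Reflection and Cauchy's formula give

$$M_1(x)=\int\frac{y\,\rho(dy)}{x-y}.$$

Expansion at infinity gives the moments, and letting $x\uparrow0$ gives the mass. The density is bounded unless $x_-=0$. In that case the double root gives $\operatorname{Im}M_1(y)=O(\sqrt y)$.

Next let $w_x=\sqrt{b_0-x}$ and $h=(M_3-M_2)/w$. This function is continuous up to the real axis, including at $b_0$, and tends to $2$ at infinity. It is real off $[x_-,x_+]$ and has imaginary part $\operatorname{Im}M_1/w$ on that interval. Hence

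$$h(x)=2+\int\frac{y\,\rho(dy)}{w_y(x-y)}.$$

Since $h(0)=(1-\gamma)/w_0$, the second property follows.

We can now write $h=x\int w_y^{-1}(x-y)^{-1}d\sigma_0$ and $1+M_1=x\int(x-y)^{-1}d\sigma_0$. Therefore

$$2xu=1+M_1-wh=2\alpha-2M_3.$$

On $(0,b_0)$ this gives

$$2xV'=2(\gamma+\operatorname{Re}M_1)+\beta-\gamma-\alpha+M_3=\operatorname{Re}(M_1-M_2).$$

The table proves the third property. $\square$

## 4 A sampler above the threshold

Assume (3) with supercritical parameters and $k\le d$. Fix $x_+<\ell'<\ell<b_0$. For a probability measure $\sigma$ on $[0,\ell]$ and $b>\ell$, define

$$F(\sigma,b)=\int w\,d\sigma-\frac14\iint\log(w_x+w_y)\,\sigma(dx)\sigma(dy)-\frac b2,\qquad w_x=\sqrt{b-x}.\tag{12}$$

Direct differentiation gives

$$\partial_bF=-\frac18\Bigl(\int w^{-1}d\sigma-2\Bigr)^2.\tag{13}$$

Put $t(\sigma)=\int(b_0-y)^{-1/2}d\sigma-2$. Near $b_0$, the $b$-derivative of $\int w^{-1}d\sigma$ lies between two negative constants, uniformly in $\sigma$. So when $|t(\sigma)|$ is small, the equation $\int w^{-1}d\sigma=2$ has a unique root $b(\sigma)=b_0+O(|t(\sigma)|)$. By (13),

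$$|F(\sigma,b(\sigma))-F(\sigma,b_0)|\le C|t(\sigma)|^3.\tag{14}$$

Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and supported in $(-2,2)$. For a small fixed $\tau>0$, define the weakly continuous functional

$$\widetilde F(\sigma)=F(\sigma,b_0)+\zeta\bigl(t(\sigma)/\tau\bigr)\bigl[F(\sigma,b(\sigma))-F(\sigma,b_0)\bigr].$$

Take also a $C^3$ cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\ell']$, is positive exactly on $(-\infty,\ell)$, and equals $(\ell-x)_+^4$ near $\ell$. Finally, let $q$ be a fixed polynomial with $q(0)=0$, to be chosen below, and put $\phi(x)=q(x)/(x\sqrt{b_0-x})$.

We draw $Z$ as in Proposition 2.2, with

$$\psi=\exp\Bigl(N^2\widetilde F(\hat\sigma)-\frac12\sum_i\int_0^{x_i}\phi\Bigr)\prod_i\chi(x_i),\qquad\hat\sigma=\frac1N\sum_{i=1}^k\delta_{x_i}+\frac{N-k}N\delta_0.\tag{15}$$

Differentiation gives $\partial_i[N^2\widetilde F(\hat\sigma)]=-\frac N2u_{\hat\sigma}(x_i)$ for a smooth function $u_{\hat\sigma}$. Both $u_{\hat\sigma}$ and $u'_{\hat\sigma}$ are uniformly bounded on $[0,\ell]$. Moving one atom of $\hat\sigma$ changes $u_{\hat\sigma}(x)$ at rate $O(1/N)$. When $|t(\hat\sigma)|<\tau$, the function $u_{\hat\sigma}$ is exactly (9) for the pair $(\hat\sigma,b(\hat\sigma))$, because (13) vanishes there.

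**Lemma 4.1 (Concentration).** *For sufficiently small $\tau$, the following holds for every $q$ and every weak neighborhood $\mathcal U$ of $\sigma_0$. The event*

$$\Omega=\{\hat\sigma\in\mathcal U,\ \max_ix_i<\ell'\}$$

*satisfies $\mathbb P(\Omega^c)\le e^{-cN}$ for some $c>0$ and all large $N$. Also, $\mathbb E\max_i(\ell-x_i)^{-4}=O(1)$.*

*Proof.* The unordered eigenvalues have density proportional to

$$\psi\prod_{i<j}|x_i-x_j|\prod_ix_i^{(d-k-1)/2}.$$

For a measure $\nu$ of mass $\gamma$ on $[0,\ell]$, put $\sigma=\nu+(1-\gamma)\delta_0$ and

$$I(\nu)=-\frac12\iint\log|x-y|\,d\nu\,d\nu-\frac{\beta-\gamma}2\int\log x\,d\nu-\widetilde F(\sigma).$$

Define $I_0$ in the same way using $F(\sigma,b_0)$.

We first show that $\rho$ uniquely minimizes $I$. Suppose $I_0(\nu)<\infty$, put $\omega=\nu-\rho$, and take $w_x=\sqrt{b_0-x}$. Since $|x-y|=|w_x-w_y|(w_x+w_y)$,

$$I_0(\nu)-I_0(\rho)=-\int V\,d\omega-\frac12\iint\log|w_x-w_y|\,d\omega\,d\omega-\frac14\iint\log(w_x+w_y)\,d\omega\,d\omega.$$

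The first term is nonnegative by Proposition 3.2. As $\omega$ has mass zero, the other two equal

$$\frac12\int_0^\infty\Bigl|\int e^{\mathrm isw}d\omega\Bigr|^2\frac{ds}s\qquad\text{and}\qquad\frac14\int_0^\infty\Bigl(\int e^{-sw}d\omega\Bigr)^2\frac{ds}s.$$

The Fourier term is positive unless $\omega=0$. It is also at least $c(\int w^{-1}d\omega)^2=c\,t(\sigma)^2$. To see this, extend $w\mapsto1/w$ from the range of $w$ to a smooth compactly supported function, and apply Cauchy–Schwarz to its Fourier integral. By (14), $|I-I_0|\le2C\tau\,t(\sigma)^2$. For small $\tau$, we conclude that

$$I(\nu)-I(\rho)\ge\tfrac12\bigl(I_0(\nu)-I_0(\rho)\bigr)>0\qquad(\nu\ne\rho).$$

Jensen's inequality, with independent points from $\rho/\gamma$, bounds the normalizing constant below by $\exp(-N^2I(\rho)-o(N^2))$. The density bound on $\rho$ makes its entropy and energy finite. For the upper bound, use $\prod_ix_i^{-1/2}dx_i$ as reference measure and truncate both logarithms in $I$ below at a fixed level. The diagonal terms and the remaining one-body factors cost $e^{O(N)}$. The truncated functionals are continuous and increase to $I$. Compactness therefore gives

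$$\mathbb P(\hat\sigma\notin\mathcal U)\le e^{-c(\mathcal U)N^2}\tag{16}$$

for every neighborhood $\mathcal U$ and all large $N$.

It remains to exclude outliers. Given $x_2,\dots,x_k$, the density of $x_1$ is proportional to $\chi(x)e^{NV_N(x)+O(1)}$, where

$$V_N(x)=\frac1N\sum_{j\ge2}\log|x-x_j|+\frac{d-k-1}{2N}\log x-\frac12\int_0^xu_{\sigma'}$$

and $\sigma'$ is $\hat\sigma$ with $x_1$ moved to zero. Fix a nondegenerate compact interval $J\subset(x_-,x_+)$. By Jensen's inequality, the conditional density on $[\ell',\ell]$ is at most

$$C\chi(x)\exp\Bigl(N\Bigl[\sup_{[\ell',\ell]}V_N-\frac1{|J|}\int_JV_N\Bigr]\Bigr).$$

The bracket is always bounded above. As $N\to\infty$ and $\sigma'\to\sigma_0$, the average converges to the constant value of $V$ on $J$. The limit superior of the supremum is at most $V(\ell')$, by upper semicontinuity. By Proposition 3.2, the bracket is thus below a negative constant on a neighborhood of $\sigma_0$.

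Together with (16), this bounds the marginal density of $x_1$ on $[\ell',\ell]$ by $e^{-cN}\chi(x)$. Both assertions follow. $\square$

**Theorem 4.2 (Supercritical sampling).** *Assume (3) with supercritical parameters. For every $\delta>0$, there are matrices $Z$, independent of $T$, such that $\limsup d_{\rm TV}(T^{-\top}Z,G)\le\delta$. They satisfy $\|Z\|\le CN$ and $N^{-1}\operatorname{tr}(Z^\top Z/N^2)^j\to c_j$ in probability for every $j\ge1$.*

*Proof.* By the last assertion of Proposition 2.2, we may assume $k\le d$. Use (15). The norm bound is immediate, and the moments converge by Lemma 4.1.

Take $\mathcal U\subset\{|t|<\tau\}$. On $\Omega$ we have $v_i=v(x_i)$ with $v=u_{\hat\sigma}+\phi/N$, and $\partial_iv_i=v'(x_i)+O(1/N)$. Add and subtract the term $j=i$ in (5), and include the atom at zero. This gives

$$\mathcal E_i=\Bigl[1+xv^2-\int\Delta[xv]\,d\hat\sigma-\frac{xv'}N\Bigr]_{x=x_i}+O(N^{-2}).$$

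The first identity in (10) cancels the leading order exactly, leaving

$$N\mathcal E_i=\Bigl[2xu_{\hat\sigma}\phi-\int\Delta[x\phi]\,d\hat\sigma-xu'_{\hat\sigma}\Bigr]_{x=x_i}+O(N^{-1}).\tag{17}$$

The bracket is jointly continuous in $x$ and $\hat\sigma$. At $\hat\sigma=\sigma_0$, the second identity in (10) reduces it to

$$-\int\frac{\Delta[q](x,y)}{\sqrt{b_0-y}}\,\sigma_0(dy)-xu'_{\sigma_0}(x).\tag{18}$$

The integral operator here sends $x^j$ to a polynomial of degree $j-1$ with leading coefficient $2$. It therefore maps the polynomials vanishing at zero onto all polynomials. Given $\delta'>0$, Weierstrass approximation supplies a $q$ for which (18) is at most $\delta'$ in absolute value on $[0,\ell]$. After shrinking $\mathcal U$, (17) gives $N\max_i|\mathcal E_i|\le2\delta'$ on $\Omega$ for large $N$.

Off $\Omega$, the function $v$ has the additional term $-2\chi'/(N\chi)$. The mean value theorem and (5) give $|\mathcal E_i|\le C_q\max_j(\ell-x_j)^{-2}$. By Lemma 4.1 and Cauchy–Schwarz, the contribution of $\Omega^c$ to (6) tends to zero. The error is thus at most $2C\delta'+o(1)$, where $C$ is the constant in (6) and does not depend on $q$. $\square$

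## 5 The matching lower bound and the threshold

We now construct polynomial statistics that recover the spectrum of $Z$ from $T^{-\top}Z$, whatever the law of $Z$.

Assume (3). Put $\bar T=T/\sqrt N$ and $\bar G=G/\sqrt N$. Let $L$ be the strictly lower triangular part of $\bar T$, and let $L'$ be an independent copy. Let $D$ be diagonal with $D_{ii}^{-1}=\mathbb E\bar T_{ii}^{-1}$. For $j\ge1$, define

$$\Theta_j(Y)=\frac1N\operatorname{tr}(Y^\top Y)^j,\qquad f_j(X)=\mathbb E_{L'}\,\Theta_j\bigl((D+\mathrm iL')^\top X\bigr).$$

Transposes involve no complex conjugation. The function $f_j$ is real on real matrices, because $-L'$ has the law of $L'$.

**Lemma 5.1 (Recovering the spectrum).** *Assume (3), and fix $j$ and $K$. Then $f_j(\bar T^{-\top}z)-\Theta_j(z)\to0$ in probability, uniformly over real matrices with $\|z\|\le K$. Also, $f_j(\bar G)\to c_j$ in probability.*

*Proof.* Put $X=(D+L)^{-\top}z$ and $Y=(D+\mathrm iL')^\top X$. Their rows satisfy

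$$Y_i=z_i+\sum_{l>i}(\mathrm iL'_{li}-L_{li})X_l.$$

For $l>i$, the rows $X_l$ and $Y_l$ depend only on columns of $L$ and $L'$ with index greater than $i$. The displayed coefficients are independent circular complex Gaussians, so every nonconstant holomorphic monomial in them has mean zero. Integrating out column $1$ therefore replaces $Y_1$ by $z_1$ in any polynomial of $Y$. Continuing with columns $2,3,\dots$ gives

$$\mathbb Ef_j\bigl((D+L)^{-\top}z\bigr)=\Theta_j(z).\tag{19}$$

Each entry of $\bar T^{-1}$ is affine in each variable $\bar T_{ii}^{-1}$ separately. Hence $(D+L)^{-1}=\mathbb E[\bar T^{-1}\mid L]$, and (4) bounds every fixed moment of its norm. The moments of $\|D+\mathrm iL'\|$ are also bounded, so

$$\|\nabla f_j(X)\|_F\le CN^{-1/2}\|X\|^{2j-1}.\tag{20}$$

The Gaussian Poincaré inequality now gives variance $O(N^{-2})$ both for the variable in (19) and for $f_j(\bar G)$. By (20), $f_j$ is also uniformly Lipschitz in operator norm on bounded sets. Since $\|\bar T-D-L\|\to0$ in probability, the first assertion follows.

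For the second, it remains to show that $\mathbb Ef_j(\bar G)\to c_j$. Suppose first that the parameters are supercritical, and take $Z$ from Theorem 4.2 with $\delta=1/2$. The first assertion gives $f_j(\bar T^{-\top}Z/N)\to c_j$ in probability. The law of this variable is within $1/2+o(1)$ of that of $f_j(\bar G)$, which concentrates at its mean. The mean must therefore converge to $c_j$.

We extend this to all parameters by interpolation in $a$. Replacing $D_{ii}$ by $\sqrt{(a+d-i)/N}$ changes $\mathbb Ef_j(\bar G)$ by $o(1)$. After this replacement, $N^{2j+1}\mathbb Ef_j(\bar G)$ becomes

$$H_j(a)=\mathbb E\operatorname{tr}(G^\top BB^\top G)^j,\qquad B=\operatorname{diag}\bigl(\sqrt{a+d-i}\bigr)+\mathrm i\sqrt NL'.$$

The law of $\sqrt NL'$ does not depend on $a$. Changing the sign of a column of $B$ leaves $BB^\top$ unchanged, so the expectation is even in each diagonal entry. Thus $H_j$ is a polynomial in $a$ of degree at most $j$. Consequently,

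$$\theta\mapsto d^{-2j-1}\bigl[H_j(\theta d)-c_j(\theta d,d,k)\bigr]$$

is a polynomial of degree at most $j$. By the supercritical case, it tends to zero at every sufficiently large integer $\theta$. It therefore tends to zero locally uniformly, which proves the claim. $\square$

**Theorem 5.2 (Subcritical failure).** *Under (3) with subcritical parameters, $\varepsilon(n,d,k)\to1$.*

*Proof.* Otherwise, Proposition 2.1 gives a subsequence and matrices $Z$ with $d_{\rm TV}(T^{-\top}Z,G)\le1-c$ for some $c>0$. Put $z=Z/N$ and $X=\bar T^{-\top}z$. Fix $r\ge1$ and $\delta>0$, and consider the conditions

$$\|X\|\le3,\qquad|f_j(X)-c_j|\le\delta\quad(j\le r).$$

With $\bar G$ in place of $X$, they hold with probability tending to one. They therefore hold for $X$ with probability at least $c-o(1)$. Also $\|\bar T\|\le3$ with probability tending to one, and on the intersection of these events $\|z\|\le9$.

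By Lemma 5.1, some real matrix $z$ then satisfies $\|z\|\le9$ and $|\Theta_j(z)-c_j|\le2\delta$ for all $j\le r$. Let $r\to\infty$ and $\delta\to0$. Compactness yields a finite positive measure $\nu$ on $[0,81]$ with $\int y^jd\nu=c_j$ for all $j\ge1$.

Since $c_1=\alpha\beta\gamma>0$, the right endpoint $y_*$ of its support is positive. The function

$$M(x)=\int\frac{y\,\nu(dy)}{x-y}$$

is positive on $(y_*,\infty)$ and satisfies $R(M(x))=x$ there, by analytic continuation from infinity.

By (11), $R'<0$ on $(0,\infty)$. Thus $R:(0,\infty)\to\mathbb R$ is a bijection with a real-analytic inverse. It follows that $M$ continues analytically through $y_*$, with real values on the real axis. Stieltjes inversion shows that $\nu$ has no mass near $y_*$, a contradiction. $\square$

**Theorem 5.3 (Sharp threshold).** *Consider any sequence $(n,d,k)$ with $d+k\to\infty$, and define $n_*$ by (2).*

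1. *If $\liminf n/n_*>1$, then $\varepsilon(n,d,k)\to0$.*
2. *If $\limsup n/n_*<1$, then $\liminf\varepsilon(n,d,k)>0$. If also $k/d$ stays bounded away from zero and infinity, then $\varepsilon(n,d,k)\to1$.*

*Proof.* Pass to a subsequence along which $k/d$ converges in $[0,\infty]$. By monotonicity in $n$, we may assume that $n/n_*$ converges to a finite limit above one in the first case, and to a limit in $(1/2,1)$ in the second. If the limit of $k/d$ is positive and finite, Proposition 2.1 and Theorems 4.2 and 5.2 apply.

If $k/d\to0$, then $n_*\sim2d$. For the upper bound, increase $k$ to $\lceil\delta d\rceil$, with $\delta$ small enough that the parameters are supercritical. For the lower bound, decrease $k$ to one and apply Proposition A.1.

If $d/k\to0$, then $n_*\sim k$. The same argument works, increasing $d$ to $\lceil\delta k\rceil$ or decreasing it to one. $\square$

## 6 Discussion

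The bias of Model B and its dependence on conditioning come from the Langevin update. The rows themselves support asymptotically exact sampling with an error that does not depend on $Q$. Solving (2) for $k$ shows that $n>2d$ rows are worth about $\bigl((n-d)^{1/3}-d^{1/3}\bigr)^3$ target samples. For $Q=I+\theta vv^\top$ with $\|v\|=1$, the sampler reverses the spike, giving covariance $I-\frac\theta{1+\theta}vv^\top$ without knowledge of $v$ or $\theta$.

The theorem counts rows. Once $Z$ is available, the sampler needs one Cholesky factorization and one triangular solve, but we have not bounded the time needed to draw $Z$. The lower bound is minimax over all positive definite $Q$, and restricted families may be cheaper. We also do not determine the width of the transition window. Model A supplies linear measurements of $Q$ in place of samples, so its threshold is a separate question.

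## A One dimension or one sample

**Proposition A.1 (Extreme aspect ratios).** *Let $0<\theta<1$. If $k\to\infty$ and $n/k\to\theta$, then $\liminf\varepsilon(n,1,k)>0$. If $d\to\infty$ and $n/d\to1+\theta$, then $\liminf\varepsilon(n,d,1)>0$.*

*Proof.* In either case, suppose that $X=T^{-\top}Z$ satisfies $d_{\rm TV}(X,G)\to0$ along a subsequence, with $Z$ independent of $T$.

For $d=1$, we may assume $Z\ne0$ almost surely, and $\log\|X\|=\log\|Z\|-\log\chi_n$. Independence and the central limit theorem give

$$\limsup\bigl|\mathbb Ee^{\mathrm i\sqrt{2k}\log\|X\|}\bigr|\le e^{-1/(2\theta)}.$$

For $G$, the modulus tends to the larger value $e^{-1/2}$, a contradiction.

For $k=1$, put $s_i=\sum_{l>i}X_l^2$. Reveal $Z$ and then the columns of $T$ in decreasing order. We have

$$Z_i=T_{ii}X_i+\sqrt{s_i}\,g_i,$$

where $g_i$ is standard normal, and $g_i$, $T_{ii}$, and the past are mutually independent. The variable $(n-i-1)/T_{ii}^2$ has mean one, variance $O(1/d)$, and bounded fourth moment. Hence

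$$U_i=(n-i-1)X_i^2-Z_i^2-s_i$$

are martingale differences, conditionally on $Z$. Their conditional variances are

$$4Z_i^2s_i+2s_i^2+O\bigl((Z_i^2+s_i)^2/d\bigr),$$

and their conditional fourth moments are $O((Z_i^2+s_i)^4)$. Summation gives

$$f(X):=\sum_i(n-2i)X_i^2=\|Z\|^2+\sum_iU_i.\tag{21}$$

Since $X$ is asymptotically Gaussian in total variation, $s_i=d-i+o_{\mathbb P}(d)$ uniformly in $i$, and $\max_i(Z_i^2+s_i)=O_{\mathbb P}(d\log d)$. Stop the martingale before its predictable variation exceeds $d^3\log^3d$ and apply Doob's inequality [9]. This shows that all partial sums of the $U_i$ are $o_{\mathbb P}(d^2)$. The definition of $U_i$ then gives, uniformly in $j$,

$$\sum_{i\le j}Z_i^2=(n-d)j+o_{\mathbb P}(d^2).$$

By summation by parts, the conditional variances sum to $(2\theta+2/3+o_{\mathbb P}(1))d^3$. The conditional fourth moments sum to $o_{\mathbb P}(d^6)$.

These are the variance and Lyapunov conditions of the martingale central limit theorem [8, Corollary 3.1]. They also hold conditionally on $Z$, outside a set of values with probability tending to zero. Applying the theorem conditionally in (21) yields

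$$\limsup\bigl|\mathbb Ee^{\mathrm if(X)/d^{3/2}}\bigr|\le e^{-\theta-1/3}.$$

On the other hand, $f(G)$ is asymptotically normal with variance $2\sum_i(n-2i)^2\sim(2\theta^2+2/3)d^3$. The corresponding modulus tends to $e^{-\theta^2-1/3}$, which is larger because $\theta<1$. This contradicts $d_{\rm TV}(X,G)\to0$. $\square$
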